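\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf E}
\newcommand{\cF}{\mathcal F}
\newcommand{\ep}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\br}{\mathrm{br}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Transitory Queues by a Steered Embedding]
{Strong Approximations for Transitory Queues\\ by a Steered Skorokhod Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
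We give a short proof of the functional strong approximation theorems of
Chakraborty and Honnappa for the $\mathrm{RS}(G,p)/G/1$ queue. For suitable
versions of the system with $n$ potential customers, the arrival, workload and
queue length processes are almost surely within $O(n^{1/4}\sqrt{\log n})$ of
Gaussian or reflected Gaussian processes, uniformly in time. The proof replaces
the Koml\'os--Major--Tusn\'ady theorems by a Skorokhod embedding with a feedback
rule. It requires a finite $96$th moment of the service times instead of an
exponential moment, and it allows arbitrary service speeds. If the arrival
distribution varies with $n$, within $O(n^{-1/2})$ of a fixed one, the centering
in the original arXiv statement needs a correction. We show this by an example
and prove the corrected statement.
\end{abstract}

\maketitle

\section{Introduction}

This paper gives an elementary proof of the functional strong approximation
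theorems (FSATs) for a \emph{transitory} queue, that is, a queue fed by a finite
population. In the $\mathrm{RS}(G,p)/G/1$ model each of $n$ customers draws an
arrival epoch from a distribution $G$, shows up with probability $p$, and brings
a random amount of work to a single server. Chakraborty and Honnappa
\cite[Theorems 2.8, 2.10 and 2.11]{CH} approximate the arrival, workload and
queue length processes with an almost sure error of order
\[
\ep_n:=n^{1/4}\sqrt{\log n}.
\]
(All references to \cite{CH} are to its arXiv version.) Their argument starts
from the two Koml\'os--Major--Tusn\'ady (KMT) theorems \cite{KMT}. It then
controls randomly time-changed Brownian motions by means of
Dvoretzky--Kiefer--Wolfowitz type bounds, entropy integrals and the Borell--TIS
inequality. None of these is used here. Our contributions are as follows.

\begin{enumerate}
\item We couple a random walk with a prescribed Brownian motion, with error
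$O(\ep_n)$, using three textbook facts: the Skorokhod embedding of one random
variable, Burkholder's inequality and L\'evy's modulus of continuity
(Proposition~\ref{prop:walk}). This is the only step of the proof in which a
probability is estimated.
\item We deduce all three FSATs from this coupling by pathwise substitution
(Theorems~\ref{thm:A}, \ref{thm:W} and~\ref{thm:Q}). A finite $96$th moment of
the service times suffices, and there is no condition on the service speeds.
\item For an arrival distribution $G^{(n)}$ within $O(n^{-1/2})$ of $G$, we prove
the theorems with the centering $npG^{(n)}$. Example~\ref{ex} shows that they
can fail with the centering printed in \cite{CH} for this case. For a fixed
arrival distribution no change is needed.
\end{enumerate}

\medskip\noindent\textbf{Commentary on the proof.}
The Skorokhod embedding realizes a standardized random walk as a Brownian motion
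observed at stopping times $\tau_k$. The lag $\tau_k-k$ is itself a random walk.
It causes an error of order $\ep_n(\log\log n)^{1/4}$
\cite{Strassen,Kiefer}, which is slightly too large. We therefore steer the
clock: when it is late we embed a slightly shrunken step, and when it is early a
slightly enlarged one. Roughly speaking, rescaling by $1\pm\eta$ keeps the lag
near $1/\eta$ and moves the walk by $\eta\sqrt n$. For $\eta=n^{-1/3}$ both
effects are so small that crude moment bounds suffice.

The second point is to use the \emph{same} Brownian motions for every $n$. Each
of them then has one bound on $[0,1]$ and one modulus of continuity. The bound
places every counting process within $O(\sqrt n)$ of its fluid limit, with no
logarithmic loss. The modulus holds for all pairs of times at once, so it removes
a random time change however that change depends on the Brownian path.

\medskip\noindent\textbf{Relation with prior queueing analyses.}
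Fluid and diffusion limits for transitory queues appear in \cite{HJW,GH,BHL}. The
model, the approximating processes and the decomposition \eqref{eq:Y} are taken
from \cite{CH}, which is the closest earlier work. Its final remark also notes
that the Brownian bridge may be held fixed while the sample varies with $n$.
Strong approximations of queues go back to Rosenkrantz \cite{Ro}. Using the
reflection map first on the fluid scale and then on the diffusion scale, together
with a bound on Brownian increments, is a standard method; see
\cite[Chapter 6]{CY}.

\medskip\noindent\textbf{Relation to other couplings.}
The passage from an exponential random walk to the empirical process is due to
Breiman \cite[Chapter 13]{Breiman} and Brillinger \cite{Brillinger}. Couplings
much sharper than ours are given by the dyadic construction of \cite{KMT} and,
for special step distributions, by Stein's method \cite{Chatterjee,BG}, with
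considerably longer proofs. Eldan, Mikulincer and Zhai \cite{EMZ} obtain central
limit bounds from martingale embeddings by using the fact that a small change of
volatility is cheap, and the same fact motivates our rescaling. The lag is
bounded by the familiar last-visit argument for a walk with a restoring drift. We
do not know of an earlier use of the feedback rule \eqref{eq:rule} for strong
approximation.

\medskip
Section~\ref{sec:main} states the results and Section~\ref{sec:tools} lists the
classical tools. The coupling is built in Section~\ref{sec:clock}.
Sections~\ref{sec:A}, \ref{sec:W} and~\ref{sec:Q} treat arrivals, workload and
queue length, and Section~\ref{sec:end} contains the counterexample and closing
comments.

\section{Preliminaries and Main Results}\label{sec:main}

\subsection{The queueing model}
For each $n\ge2$ the system is driven by three independent samples
$(T_i)_{i\le n}$, $(\zeta_i)_{i\le n}$ and $(V_i)_{i\le n}$, whose dependence on
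$n$ is suppressed.

\begin{assumption}\label{as:A}
The epochs $T_i$ are iid with distribution function $G^{(n)}$, and the indicators
$\zeta_i$ are iid $\mathrm{Bern}(p)$. There is a distribution function $G$ such
that $G(0)=G^{(n)}(0)=0$ and
\[
r_n:=\sup_{t\ge0}|G^{(n)}(t)-G(t)|=O(n^{-1/2}).
\]
\end{assumption}

This covers Assumption 2.1 of \cite{CH}, where $G^{(n)}=G$, and also their
Assumption 2.5. No continuity of $G$ or $G^{(n)}$ is required.

\begin{assumption}\label{as:V}
The service requirements $V_i\ge0$ are iid. Their distribution does not depend on
$n$ and has mean $\mu>0$, standard deviation $\sigma$, and
$\E V_1^{96}<\infty$.
\end{assumption}

The moment condition holds if the moment generating function is finite near zero,
as assumed in \cite{CH}. Let $G_n$ be the empirical distribution function of the
$T_i$, and let $S_n(k)=V_1+\dots+V_k$. The arrival process and the offered load
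are
\[
A_n(t)=\sum_{i=1}^{nG_n(t)}\zeta_i,\qquad W_n(t)=S_n(A_n(t)).
\]
The system starts empty. The server takes customers in order of arrival and works
at speed $c_n>0$ whenever work is present. Thus the remaining workload $Z_n$, the
busy time $D_n$ and the idle time $I_n$ satisfy
\[
Z_n=W_n-c_nD_n\ge0,\qquad
I_n(t)=t-D_n(t)=\int_0^t\mathbf 1_{\{Z_n(s)=0\}}\,ds .
\]
As in \cite{CH}, the queue length is
\[
Q_n(t)=A_n(t)-M_n(D_n(t)),\qquad
M_n(t)=\max\{0\le k\le n: S_n(k)\le c_nt\}.
\]
We write $\phi(f)(t)=f(t)-\inf_{0\le s\le t}f(s)$ for the reflection map, and
$\id(t)=t$.

For processes $f_n$ and $g_n$, the notation $f_n=g_n+O(b_n)$ always means that
\[
\limsup_{n\to\infty}\ b_n^{-1}\sup_{t\ge0}|f_n(t)-g_n(t)|<\infty
\quad\text{almost surely.}
\]
So every such estimate is uniform in time, and its constant may be random.

\subsection{Functional strong approximations}
Let Assumptions~\ref{as:A} and~\ref{as:V} hold, and let $(c_n)$ be any positive
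sequence. We shall construct one probability space on which the next three
theorems hold together. It carries versions of the three samples for every $n$,
standard Brownian motions $B$ and $\hat B$, and a Brownian bridge $B^{\br}$. These
three Gaussian processes are independent and do not depend on $n$.

\begin{theorem}\label{thm:A}
We have $A_n=H_n+O(\ep_n)$, where
\[
H_n(t)=npG^{(n)}(t)
+\sqrt n\Big(pB^{\br}_{G(t)}+\sqrt{p(1-p)}\,\hat B_{G(t)}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:W}
Let $R_n(t)=\mu H_n(t)+\sigma\sqrt n\,B_{pG(t)}$. Then $W_n=R_n+O(\ep_n)$ and
\[
Z_n=\phi(W_n-c_n\,\id)=\phi(R_n-c_n\,\id)+O(\ep_n).
\]
\end{theorem}

\begin{theorem}\label{thm:Q}
We have $Q_n=\phi(X_n)+O(\ep_n)$, where
\[
X_n(t)=H_n(t)-\frac{c_nt}{\mu}+\frac\sigma\mu\sqrt n\,B_{E_n(t)},\qquad
E_n(t)=\frac{c_nt}{n\mu}+\inf_{0\le s\le t}\Big(pG(s)-\frac{c_ns}{n\mu}\Big).
\]
The same holds with $E_n+pr_n$ in place of $E_n$.
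\end{theorem}

\begin{remark}\label{rem:center}
When $G^{(n)}=G$, the approximating processes are those of \cite{CH}. Otherwise
\cite{CH} uses $E_n+pr_n$, and has $np(G+r_n)$ in place of our $npG^{(n)}$. The
two centerings are interchangeable if $nr_n=O(\ep_n)$. If only
$r_n=O(n^{-1/2})$ is assumed, all three theorems can fail with $np(G+r_n)$; see
Example~\ref{ex}.
\end{remark}

\begin{remark}
In \cite[Theorem 2.11]{CH} the rate $\ep_n$ is stated for $c_n$ polynomially
bounded and bounded away from zero. For other sequences the stated rate is
$n^{1/4}\sqrt{\log c_n}$. Since $c_n$ may be small, we read this as
$n^{1/4}\sqrt{\log(c_n\vee n)}$, which is the bound reached at the end of their
proof. Theorem~\ref{thm:Q} covers both cases and shows that fast service causes
no loss.
\end{remark}

\begin{remark}
As in \cite{CH}, the samples are redrawn for each $n$. This cannot be avoided
when $B$ is fixed. For $p=1$, letting $t\to\infty$ in Theorem~\ref{thm:W} gives
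$(S_n(n)-n\mu)/\sqrt n\to\sigma B_1$ almost surely. If $\sigma>0$, the law of the
iterated logarithm rules this out for a single iid sequence.
\end{remark}

\section{Classical Tools: A Primer}\label{sec:tools}

\subsection{Three facts from probability}
Below, $C_r$ denotes a constant depending only on $r$.

\smallskip\noindent
\emph{Skorokhod embedding} (\cite{Dubins}; see
\cite[Section 3.2 and Proposition 2.1]{Obloj}). Let $\nu$ be a distribution with
mean $0$ and variance $1$, and let $\beta$ be a Brownian motion. There is a
stopping time $\theta=\theta(\beta)$ of the natural filtration of $\beta$ such
that
\begin{equation}\label{eq:sk}
\beta_\theta\sim\nu,\qquad \E\theta=1,\qquad
\E\theta^r\le C_r\int|x|^{2r}\,\nu(dx)\quad(r\ge1).
\end{equation}

\smallskip\noindent
\emph{Burkholder's inequality} (\cite[Theorem 2.10]{HH}, followed by Minkowski's
inequality). For martingale differences $d_1,\dots,d_l$ and $r\ge2$,
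\begin{equation}\label{eq:bu}
\|d_1+\dots+d_l\|_r\le C_r\sqrt l\,\max_i\|d_i\|_r .
\end{equation}

\smallskip\noindent
\emph{L\'evy's modulus of continuity} (\cite[Section 1.2]{MP}). For a Brownian
motion $B$ there is an almost surely finite $\Lambda$ such that
$|B_u-B_v|\le\Lambda\sqrt{h\log(1/h)}$ whenever $u,v\in[0,2]$ and
$|u-v|\le h\le1/2$. Take $h$ to be a random multiple of $n^{-1/2}$. It follows
that, for arbitrary nonnegative processes $u_n$ and $v_n$ with $v_n\le3/2$,
\begin{equation}\label{eq:levy}
u_n=v_n+O(n^{-1/2})\quad\Longrightarrow\quad
\sqrt n\,B_{u_n}=\sqrt n\,B_{v_n}+O(\ep_n).
\end{equation}
This is a pathwise statement. The processes $u_n$ and $v_n$ may depend on $B$ and
may have any index set.

\subsection{The reflection map}
From the definition of $\phi$,
\begin{equation}\label{eq:lip}
\sup_{t\ge0}|\phi(f)(t)-\phi(g)(t)|\le2\sup_{t\ge0}|f(t)-g(t)|.
\end{equation}
We also need the following case of Skorokhod's reflection lemma.

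\begin{lemma}\label{lem:refl}
Let $q\ge0$ be measurable with $q(0)=0$, and let
$\ell(t)=\kappa\int_0^t\mathbf 1_{\{q(s)=0\}}\,ds$ with $\kappa>0$. Then
$q=\phi(q-\ell)$.
\end{lemma}

\begin{proof}
On $[0,t]$ we have $q-\ell\ge-\ell(t)$. Put $t_0=\sup\{s\le t:q(s)=0\}$, so that
$\ell(t_0)=\ell(t)$. Along zeros of $q$ in $[0,t]$ that tend to $t_0$, we have
$q-\ell\to-\ell(t)$. Hence $\inf_{[0,t]}(q-\ell)=-\ell(t)$.
\end{proof}

\section{Control of the Embedding Clock}\label{sec:clock}

We first couple a random walk, for every $n$, with one given Brownian motion.

\begin{proposition}\label{prop:walk}
Let $B$ be a Brownian motion, and let $\nu$ be a distribution with mean $m$,
standard deviation $\rho$ and finite $96$th moment. For each $n\ge2$ there is a
random walk $(\Sigma_n(k))_{0\le k\le n+1}$, started at $0$ and with iid steps of
law $\nu$, which is a measurable function of $B$, such that almost surely
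\[
\max_{0\le k\le n+1}\big|\Sigma_n(k)-mk-\rho\sqrt n\,B_{k/n}\big|=O(\ep_n).
\]
\end{proposition}

\begin{proof}
The case $\rho=0$ is trivial, so we may normalize to $m=0$ and $\rho=1$.

\smallskip\noindent
\emph{Step 1: Construction.} Fix $n$. Put $\eta=n^{-1/3}<1$ and
$\beta_t=\sqrt n\,B_{t/n}$, and let $(\cF_t)$ be the usual filtration of the
Brownian motion $\beta$. We define stopping times $\tau_i$ recursively, starting
from $\tau_0=0$, and write $\Delta_i=\tau_i-i$ for the lag. Given $\tau_{i-1}$,
and with $\sgn0=0$, set
\begin{equation}\label{eq:rule}
a_i=\sqrt{1-\eta\sgn\Delta_{i-1}},\qquad
\beta^{i}_t=\frac{\beta_{\tau_{i-1}+a_i^2t}-\beta_{\tau_{i-1}}}{a_i}.
\end{equation}
The factor $a_i$ is $\cF_{\tau_{i-1}}$-measurable. By the strong Markov property
and scaling, $\beta^i$ is a Brownian motion independent of $\cF_{\tau_{i-1}}$.
Apply \eqref{eq:sk} to it and set
\[
\theta_i=\theta(\beta^i),\qquad \xi_i=\beta^i_{\theta_i},\qquad
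\tau_i=\tau_{i-1}+a_i^2\theta_i .
\]
Then $\tau_i$ is a stopping time. The pair $(\xi_i,\theta_i)$ is
$\cF_{\tau_i}$-measurable and independent of $\cF_{\tau_{i-1}}$, and its law
depends on neither $i$ nor $n$. In particular
$\Sigma_n(k)=\xi_1+\dots+\xi_k$ is a random walk with step law $\nu$.

Define $d_i=(1-a_i)\xi_i/\eta$ and $d_i'=a_i^2(\theta_i-1)$. Since
$\beta_{\tau_i}-\beta_{\tau_{i-1}}=a_i\xi_i$ and
$\Delta_i-\Delta_{i-1}=a_i^2\theta_i-1$, we have
\begin{equation}\label{eq:two}
\Sigma_n(k)-\beta_{\tau_k}=\eta\sum_{i=1}^kd_i,\qquad
\Delta_i-\Delta_{i-1}=d_i'-\eta\sgn\Delta_{i-1}.
\end{equation}

\smallskip\noindent
\emph{Step 2: A moment bound.} Both $(d_i)$ and $(d_i')$ are martingale
differences for $(\cF_{\tau_i})$. As $|1-a_i|\le|1-a_i^2|\le\eta$, we have
$|d_i|\le|\xi_i|$ and $|d_i'|\le2|\theta_i-1|$. By \eqref{eq:sk}, their $48$th
moments are bounded uniformly in $i$ and $n$. By \eqref{eq:bu} with $r=48$ and
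Markov's inequality, each of the inequalities
\begin{equation}\label{eq:good}
\Big|\sum_{i=j+1}^kd_i\Big|\le n^{1/12}\sqrt{k-j},\qquad
\Big|\sum_{i=j+1}^kd_i'\Big|\le n^{1/12}\sqrt{k-j},\qquad 0\le j<k\le n+1,
\end{equation}
fails with probability at most $Cn^{-4}$, where $C$ depends only on $\nu$. There
are at most $(n+2)^2$ of them. By the Borel--Cantelli lemma, almost surely all of
them hold for all large $n$.

\smallskip\noindent
\emph{Step 3: The lag.} Assume \eqref{eq:good}, and suppose that $\Delta_k>0$ for
some $k\le n+1$. Let $j<k$ be the last index with $\Delta_j\le0$, which exists
because $\Delta_0=0$, and put $l=k-j$. Since
$\Delta_{j+1},\dots,\Delta_{k-1}$ are positive, summing the second identity in
\eqref{eq:two} over $j<i\le k$ gives
\[
\Delta_k\le\Delta_k-\Delta_j\le n^{1/12}\sqrt l-\eta(l-2)
\le\frac{n^{1/6}}{4\eta}+2\eta\le\frac{\sqrt n}{4}+2 .
\]
Here we used $bx-\eta x^2\le b^2/(4\eta)$. The case $\Delta_k<0$ is symmetric.
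Thus $\tau_k/n=k/n+O(n^{-1/2})$ uniformly in $k\le n+1$, and \eqref{eq:levy}
yields
\[
\beta_{\tau_k}=\sqrt n\,B_{\tau_k/n}=\sqrt n\,B_{k/n}+O(\ep_n).
\]
Finally, \eqref{eq:two} and \eqref{eq:good} give
$|\Sigma_n(k)-\beta_{\tau_k}|\le\eta\,n^{1/12}\sqrt{n+1}\le2n^{1/4}$.
\end{proof}

The remaining proofs use the coupling only through the following rule.

\begin{corollary}\label{cor:sub}
In the setting of Proposition~\ref{prop:walk}, let $k_n$ be any process with
values in $\{0,\dots,n\}$. Let $x_n(t)$ lie between $\Sigma_n(k_n(t))$ and
$\Sigma_n(k_n(t)+1)$, endpoints included. Then
\begin{equation}\label{eq:coarse}
x_n=mk_n+O(\sqrt n).
\end{equation}
Moreover, for any process $u_n\ge0$,
\begin{equation}\label{eq:fine}
k_n=nu_n+O(\sqrt n)\quad\Longrightarrow\quad
x_n=mk_n+\rho\sqrt n\,B_{u_n}+O(\ep_n).
\end{equation}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:walk} and \eqref{eq:levy}, both endpoints equal
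$mk_n+\rho\sqrt n\,B_{k_n/n}+O(\ep_n)$, and hence so does $x_n$. Now
\eqref{eq:coarse} follows because $B$ is bounded on $[0,1]$, and \eqref{eq:fine}
follows from \eqref{eq:levy}.
\end{proof}

\section{A Strong Approximation for the Arrival Process}\label{sec:A}

We now build the probability space. Take independent Brownian motions
$\tilde B$, $\hat B$, $B$ and, independently of these, a uniform random
permutation $\pi_n$ of $\{1,\dots,n\}$ for each $n$.
Proposition~\ref{prop:walk} provides three independent random walks:
\begin{itemize}
\item $\Gamma_n$, built from $\tilde B$, with exponential steps of mean $1$;
\item $\hat S_n$, built from $\hat B$, with $\mathrm{Bern}(p)$ steps $\zeta_i$;
\item $S_n$, built from $B$, with steps $V_i$ having the service distribution.
\end{itemize}
The last steps $\zeta_{n+1}$ and $V_{n+1}$ do not enter the queue. The ratios
$\Gamma_n(k)/\Gamma_n(n+1)$, $1\le k\le n$, have the joint law of the order
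statistics of $n$ independent uniform variables \cite[Chapter 13]{Breiman}.
Therefore $U_i=\Gamma_n(\pi_n(i))/\Gamma_n(n+1)$, $1\le i\le n$, are iid uniform
on $(0,1)$. Put $T_i=\inf\{t:G^{(n)}(t)\ge U_i\}$, so that $T_i\le t$ if and only
if $U_i\le G^{(n)}(t)$. The three samples then have the required joint law.
Finally, $B^{\br}_u=u\tilde B_1-\tilde B_u$, $0\le u\le1$, is a Brownian bridge
independent of $(\hat B,B)$.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Let $k_n=nG_n$ and $x_n=\Gamma_n(n+1)\,G^{(n)}$. By construction,
\[
\Gamma_n(k_n)\le x_n\le\Gamma_n(k_n+1).
\]
Applying \eqref{eq:fine} with the constant index $n$ and $u_n=1$ gives
$\Gamma_n(n+1)=n+\sqrt n\,\tilde B_1+O(\ep_n)$. Since $\sqrt n\,r_n$ is bounded,
\[
x_n=nG^{(n)}+\sqrt n\,G\tilde B_1+O(\ep_n).
\]
By \eqref{eq:coarse}, $k_n=x_n+O(\sqrt n)=nG+O(\sqrt n)$. We may therefore apply
\eqref{eq:fine} with $u_n=G$, first to $\Gamma_n$ and then to $\hat S_n$:
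\begin{align*}
k_n&=x_n-\sqrt n\,\tilde B_{G}+O(\ep_n)
=nG^{(n)}+\sqrt n\,B^{\br}_{G}+O(\ep_n),\\
A_n&=\hat S_n(k_n)=pk_n+\sqrt{np(1-p)}\,\hat B_G+O(\ep_n).
\end{align*}
Substituting the first line into the second proves the theorem.
\end{proof}

Since $B^{\br}$ and $\hat B$ are bounded on $[0,1]$, we obtain in particular
\begin{equation}\label{eq:Afluid}
A_n=npG+O(\sqrt n).
\end{equation}

\section{A Strong Approximation for the Workload Process}\label{sec:W}

The workload requires one more substitution.

\begin{proof}[Proof of Theorem~\ref{thm:W}]
By \eqref{eq:Afluid}, we may apply \eqref{eq:fine} to $S_n$ with $k_n=A_n$ and
$u_n=pG$. Together with Theorem~\ref{thm:A}, this gives
\[
W_n=S_n(A_n)=\mu A_n+\sigma\sqrt n\,B_{pG}+O(\ep_n)=R_n+O(\ep_n).
\]
Lemma~\ref{lem:refl} gives $Z_n=\phi(Z_n-c_nI_n)=\phi(W_n-c_n\,\id)$, and
\eqref{eq:lip} completes the proof.
\end{proof}

\section{A Strong Approximation for the Queue Length Process}\label{sec:Q}

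Write $N_n(t)=M_n(D_n(t))$, so that $Q_n=A_n-N_n$. Since
$c_nD_n\le S_n(A_n)\le S_n(n)$, the definition of $M_n$ shows that
\begin{equation}\label{eq:sandwich}
S_n(N_n)\le c_nD_n\le S_n(N_n+1).
\end{equation}
We first locate $N_n$ to within $O(\sqrt n)$, and then substitute.

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
\emph{Step 1: Reflection.} We have $Q_n(t)>0$ if and only if
$c_nD_n(t)<S_n(A_n(t))$, that is, if and only if $Z_n(t)>0$. Hence
Lemma~\ref{lem:refl}, applied to $Q_n^+=\max(Q_n,0)$, gives
$Q_n^+=\phi(Q_n^+-c_nI_n/\mu)$.

The difference $Q_n^+-Q_n=N_n-(N_n\wedge A_n)$ can be nonzero only if some
service requirements vanish, and it is always $O(\ep_n)$. Indeed,
$S_n(N_n)\le c_nD_n\le S_n(A_n)$ and $S_n$ is nondecreasing, so
$S_n(N_n)=S_n(N_n\wedge A_n)$. Applying \eqref{eq:coarse} to both sides shows
that the two indices differ by $O(\sqrt n)$. Applying \eqref{eq:fine} to both
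sides, with $u_n=N_n/n$, improves this to $O(\ep_n)$.

By \eqref{eq:lip}, therefore, $Q_n=\phi(Y_n)+O(\ep_n)$, where
\begin{equation}\label{eq:Y}
Y_n:=Q_n-\frac{c_n}{\mu}I_n
=A_n-\frac{c_n}{\mu}\,\id+\frac{c_nD_n-\mu N_n}{\mu}.
\end{equation}

\smallskip\noindent
\emph{Step 2: Fluid scale.} By \eqref{eq:sandwich} and \eqref{eq:coarse}, the
last term of \eqref{eq:Y} is $O(\sqrt n)$. With \eqref{eq:Afluid} this gives
$Y_n=npG-c_n\,\id/\mu+O(\sqrt n)$. Hence, by \eqref{eq:lip} and the definition of
$E_n$,
\[
N_n=A_n-Q_n=npG-\phi\Big(npG-\frac{c_n}{\mu}\,\id\Big)+O(\sqrt n)
=nE_n+O(\sqrt n).
\]

\smallskip\noindent
\emph{Step 3: Diffusion scale.} Note that
$E_n(t)=\inf_{0\le s\le t}\{pG(s)+c_n(t-s)/(n\mu)\}\ge0$. By Step 2 and
\eqref{eq:sandwich}, we may apply \eqref{eq:fine} with $k_n=N_n$, $x_n=c_nD_n$
and $u_n=E_n$:
\[
c_nD_n-\mu N_n=\sigma\sqrt n\,B_{E_n}+O(\ep_n).
\]
Inserting this and Theorem~\ref{thm:A} into \eqref{eq:Y} gives
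$Y_n=X_n+O(\ep_n)$. By \eqref{eq:lip}, $Q_n=\phi(X_n)+O(\ep_n)$. Since
$npr_n=O(\sqrt n)$, the choice $u_n=E_n+pr_n$ works equally well.
\end{proof}

\section{Commentary and Conclusions}\label{sec:end}

We first justify the change of centering described in Remark~\ref{rem:center}.

\begin{example}\label{ex}
Take $p=1$, $V_i\equiv1$, $c_n=1$, $G(t)=1-e^{-t}$ and
$G^{(n)}(t)=G(t/(1+n^{-1/2}))$. Then $\sqrt n\,r_n\le1/e$ and
$\sqrt n\,(G(1)-G^{(n)}(1))\to1/e$, and Assumption 2.5 of \cite{CH} holds. Let
$B^{\br,n}$ be any Brownian bridges, coupled with the queues in any way. The
approximation printed in \cite{CH} for $A_n=W_n$ is
\[
H_n^*=n(G+r_n)+\sqrt n\,B^{\br,n}_G .
\]
At $t=0$ its error is $nr_n\sim\sqrt n/e$, which is not $O(\ep_n)$.

The printed approximation for both $Z_n$ and $Q_n$ is $\phi(H_n^*-\id)$. We have
$\phi(f)(1)\ge f(1)-f(0)$ for every $f$, while $Z_n(1)$ and $Q_n(1)$ are at most
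$A_n(1)$. So in either case the error at $t=1$ is at least $\sqrt n\,J_n^+$,
where
\[
J_n=\frac{nG(1)-1-A_n(1)}{\sqrt n}+B^{\br,n}_{G(1)}.
\]
Since $A_n(1)$ is binomial with parameters $n$ and $G^{(n)}(1)$, the $J_n$ are
bounded in $L^2$ and $\E J_n\to1/e$. An almost sure error $O(\ep_n)$ would force
$J_n^+\to0$ almost surely. Uniform integrability would then give
$\E J_n^+\to0$, a contradiction.
\end{example}

The speed $c_n$ enters our argument only through exact relations and through the
map $\phi$, whose Lipschitz constant is absolute. This is why no condition on
$c_n$ appears. The number $96$ comes from the union bound in \eqref{eq:good}, and
we have not tried to lower it. Finally, \cite{CH} reaches its three theorems by
way of exponential tail estimates for fixed $n$ (their Propositions 5.11, 6.1,
6.3 and 7.6). The proof above bypasses these intermediate estimates, and we make
no claim about them.

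\end{document}
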